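# Exponential memory lower bounds for cut dropping in distributed cutting-surface ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many cuts must be stored in the distributed cutting-surface ADMM of Cherukuri, Zolanvari, Banjac, and Hota for Wasserstein distributionally robust optimization. With tolerance $\epsilon$ and all cuts kept, every limit point of that method is $\epsilon$-optimal. We leave its update unchanged and allow any rule for dropping cuts or aggregating them into half-spaces, provided the newest cut is retained. For 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$, $d\ge3$, and small $\epsilon$, preserving the guarantee takes more than $(480\epsilon)^{-(d-2)/2}$ stored constraints across the network. Keeping everything takes only $O(\epsilon^{-(d+1)/2})$ per sample. Moreover, for every memory size and every small $\epsilon$, there is an instance of sufficiently high dimension on which every rule has a limit point with error at least a constant independent of $\epsilon$. The lower bounds hold on networks with sample counts proportional to degrees, for a worst-case choice among exact maximizers in the cut search.

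## I. Introduction

Cutting-surface methods replace a semi-infinite constraint by a growing list of ordinary ones. In a network, each agent stores such a list and optimizes over it in every round. Cherukuri, Zolanvari, Banjac, and Hota [1] combine these lists with distributed ADMM to solve Wasserstein distributionally robust optimization (DRO) problems. Their agents never discard a cut, and they name finite-memory algorithms as an open direction. The natural attempt is to prune or compress the lists. We determine, up to an additive $3/2$ in the exponent, how much memory this can save in the worst case.

*1) Literature review:* Many cutting-plane methods tolerate forgetting. Conditions for dropping inactive constraints go back to Topkis [2] and Eaves and Zangwill [3]. With a strongly convex term in the objective, a variant of Kelley's method needs only $d+1$ cuts [4]. Proximal bundle methods, which use a descent test, need two after aggregation [5], [6]. In cutting-plane consensus [7], where agents exchange cuts, each stores at most as many as there are variables. None of these results covers the update in [1].

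The closest negative result is Nemirovski's example [8, Ch. XV], on which Kelley's method takes exponentially many iterations because each cut removes only a small spherical cap. We borrow this geometry. That example concerns running time with all cuts kept, whereas we must exclude convergence for every way of choosing what to keep. Memory lower bounds for general first-order methods [9], [10] count bits and trade them against queries, which is a different question. Our main construction also uses the chain of quarter circles from Hundal's counterexample for alternating projections [11]. Our upper bound adapts Dudley's covering argument [12], using Minty's parametrization [13].

*2) Setup and contributions:* Each of $n$ agents may store $M$ constraints, including its newest cut. The rule that selects them may know the whole problem and the past of the whole network. The penalty parameter $\rho$ and tolerance $\epsilon>0$ stay fixed during a run, and losses are 1-Lipschitz on the unit ball. On networks with sample counts proportional to degrees, and with worst-case ties in the cut search, we prove the following for small $\epsilon$ and $\gamma$.

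- For $d\ge3$, making all limit points $\epsilon$-optimal requires $nM>(480\epsilon)^{-(d-2)/2}$. The unmodified method uses $O(\epsilon^{-(d+1)/2})$ cuts per sample.
- In dimension $O(nM\log^2(1/\epsilon))$, every rule has a limit point whose error is bounded below independently of $\epsilon$ and $M$.
- Aiming at accuracy $\gamma$ with the finer tolerance $\epsilon=\gamma^\kappa$, for fixed $\kappa\ge1$, still requires memory of order $\gamma^{-d/2+O(\kappa)}$.

The last two results rest on a construction in which valid cuts amplify an arbitrarily small error to a constant one.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. The *slope* of an affine function is the norm of its gradient.

## II. Problem statement

Consider a connected undirected graph on $n\ge2$ agents with neighbor sets $\mathcal N_i$. Agent $i$ holds $L_i\ge1$ of the $L$ distinct samples $\widehat\xi^\ell$, which lie in a compact set $\Xi$. The loss $f(x,\xi)$ is locally Lipschitz and convex in $x$. The agents seek

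$$J^\star=\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\sup_{\mathbb Q}\mathbb E_{\mathbb Q}[f(x,\xi)],$$

where $\mathbb Q$ ranges over distributions on $\Xi$ within 1-Wasserstein distance $\theta>0$ of the empirical distribution. An instance is *normalized* if $\mathcal X$ is the unit ball of $\mathbb R^d$ and every $f(\cdot,\xi)$ is 1-Lipschitz.

*1) Distributed cutting-surface ADMM:* We recall [1, Algorithm 2]. Let $\underline f\le f\le\overline f$ on $\mathcal X\times\Xi$. Agent $i$ has variables $y=(x,s)$ and $v$ in

$$\mathcal D_i=\mathcal X\times\big[0,(\overline f-\underline f)/\theta\big]\times\big[\underline f,\ \underline f+L(\overline f-\underline f)\big]^{L_i}.$$

With $\ell$ ranging over its samples, put

$$g_i(x,s,v,\xi)=\max_\ell\big\{f(x,\xi)-v_\ell-s\|\xi-\widehat\xi^\ell\|\big\},\qquad \mathcal C_i(\xi)=\{g_i(\cdot,\xi)\le0\}.$$

Starting from $p_i^0=0$ and $\mathcal F_i^0=\mathcal D_i$, iteration $k$ has four steps.

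(i) Set $p_i^{k+1}=p_i^k+\rho\sum_{j\in\mathcal N_i}(y_i^k-y_j^k)$.

(ii) Let $(y_i^{k+1},v_i^{k+1})$ minimize over $\mathcal F_i^k$ the function
$$\mathbf 1^\top v+L_i\theta s+y^\top p_i^{k+1}+\rho\sum_{j\in\mathcal N_i}\Big\|y-\tfrac{y_i^k+y_j^k}{2}\Big\|^2.\tag{1}$$

(iii) Find any $\xi\in\Xi$ that maximizes $g_i(y_i^{k+1},v_i^{k+1},\cdot)$ to within $\epsilon/2$. We call the exact maximum the *violation*.

(iv) If the value found exceeds $\epsilon/2$, *accept* the cut $\xi$ and set $\mathcal F_i^{k+1}=\mathcal F_i^k\cap\mathcal C_i(\xi)$. Otherwise set $\mathcal F_i^{k+1}=\mathcal F_i^k$.

Proposition IV.2 of [1] states that, whatever is chosen in (iii), finitely many cuts are accepted and every limit point satisfies $\Phi(x)\le J^\star+\epsilon$.

*2) Memory rules:* An *$M$-memory rule* replaces $\mathcal F_i^{k+1}$, after each step (iv), by a superset that is the intersection of $\mathcal D_i$ with at most $M$ *stored constraints*. Each of these is a closed half-space or a set $\mathcal C_i(\xi)$ for an accepted cut $\xi$. The most recently accepted cut must be among them.

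The rule may depend on the problem data, the past of all agents, and random choices. Examples include keeping the last $M$ cuts, keeping a basis together with the newest cut, and aggregating old cuts as in bundle methods.

An instance, together with an initial point, *defeats memory $M$ with error $\gamma$* if every $M$-memory rule has an execution in which

- step (iii) always returns an exact maximizer,
- infinitely many cuts are accepted, and
- all agents return infinitely often to one point $\bar x$ with $\Phi(\bar x)\ge J^\star+\gamma$.

For the lower bounds, fix any network in which $L_i/|\mathcal N_i|$ is independent of $i$, such as a regular graph with equally divided data. Fix any $\rho,\theta>0$, and set

$$\lambda=\frac{L_i}{2\rho|\mathcal N_i|}.$$

## III. A general construction against memory rules

This section reduces the lower bounds to a finite geometric problem.

**Definition III.1** *(Track system):* Let $N_0\ge2$ and $T\ge1$. A *track system* consists of $N$ sequences $x_0^q,\dots,x_T^q$, $q\in[N]$, in the unit ball, called *tracks*, together with affine *masks* $B_j^q$ and numbers $\gamma_j\ge\gamma_0=\epsilon/2$, for $0\le j<T$. Its *pushes* are

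$$P_j^q(x)=\lambda^{-1}(x_j^q-x_{j+1}^q)^\top(x-x_{j+1}^q).\tag{2}$$

Masks must have slope at most $1$, pushes must have slope at most $1/2$, and the following must hold.

- (T1) $B_j^q(x_j^q)=\gamma_j$, and $B_j^q(x_l^q)<0$ for $l\ne j$.
- (T2) $P_j^q(x_l^q)<\gamma_l$ for $l\le j$, and $P_j^q(x_l^q)<0$ for $l\ge j+2$.
- (T3) $B_j^q$ and $P_j^q$ are negative at all points of the other tracks, and at every average of $N_0$ points from $N_0$ distinct tracks.

> *[Informal description of the construction]:* The pushes move the agents along a track. The masks keep the cut search from revealing a push before its turn. Each cut also carries a drift, far below the tolerance, that leads from the end of the track to the start of one that no agent remembers. The drifts rise from round to round, so storing old ones does not help.

**Proposition III.2** *(From tracks to DRO instances):* Suppose $\mathbb R^d$ contains a track system with $N\ge nM(N_0-1)+2$. Then, for any samples in $\Xi=[0,\theta]$, some normalized instance in dimension $d$ defeats memory $M$ with error $\gamma_{T-1}$.

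*Proof.* **Step 1: the loss.** Conditions (T2) and (T3) are finitely many strict inequalities. Choose $\nu\in(0,1/4]$ so that they remain true for
$$\widetilde P_j^q(x)=P_j^q(x)+\nu\|x-x_{j+1}^q\|.$$
Let $F$ be the maximum of $0$ and all $\widetilde P_j^q$ and $B_j^q$. Then $F(x_T^q)=0$. For $j<T$ we have $F(x_j^q)=\gamma_j$, attained only by $B_j^q$.

Choose $\bar\eta\in(0,\nu/2]$ so small that

(a) every mask value required to be negative in (T1) or (T3) is at most $-4\bar\eta$;

(b) $16\bar\eta/\epsilon\le\lambda\nu/2$, and $F=B_0^q$ within distance $16\bar\eta/\epsilon$ of $x_0^q$, for every $q$.

For $q\ne q'$, $j<T$, and $\eta\in[0,\bar\eta]$, define

$$W_{q',\eta}(x)=\eta\big(\|x-x_0^{q'}\|-4\big),\qquad
\psi_{q,j,q',\eta}=\max\big\{W_{q',\eta},\ W_{q',\eta}+\widetilde P_j^q,\ B_j^q\big\}.$$

On $\mathcal X$, the drift $W_{q',\eta}$ takes values in $[-4\eta,-2\eta]$. Each $\psi$ is convex and 1-Lipschitz.

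Assign disjoint nondegenerate closed subintervals of $\Xi$ to the triples $(q,j,q')$. On each, let $f(\cdot,\xi)=\psi_{q,j,q',\eta}$, with $\eta$ running affinely from $\bar\eta$ to $0$. Interpolate linearly between the intervals and extend constantly beyond them. This gives a locally Lipschitz loss and a normalized instance. We identify a cut $\xi$ with the function $f(\cdot,\xi)$.

On $\mathcal X$ we have $\max_\xi f(\cdot,\xi)=F$, attained with $\eta=0$. The Wasserstein ball contains every distribution on $\Xi$, so $\Phi=F$ and $J^\star=0$.

Write $[x,t]=(x,0,t\mathbf 1)$, so that $g_i([x,t],\xi)=f(x,\xi)-t$. Since $f$ takes the values $-4\bar\eta$ and $\epsilon/2$, we have $[x,t]\in\mathcal D_i$ for $x\in\mathcal X$ and $t\in[-4\bar\eta,0]$.

**Step 2: one iteration.** Suppose all agents have $p_i^k=0$, $y_i^k=(x^k,0)$, and the same newest cut $\psi$. Then $p_i^{k+1}=0$. Every point of $\mathcal F_i^k$ satisfies $v_\ell\ge\psi(x)-s\theta$. Hence (1), divided by $L_i$, is at least

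$$\psi(x)+\frac{\|x-x^k\|^2+s^2}{2\lambda}.$$

Let $x^+$ minimize $\psi(x)+\|x-x^k\|^2/(2\lambda)$ over $\mathcal X$. If $[x^+,\psi(x^+)]\in\mathcal F_i^k$, this point is therefore the unique next iterate, whatever else is stored.

**Step 3: some tracks are forgotten.** Call track $q$ *$\eta$-open* if the current feasible set of every agent contains $[x_l^q,t]$ for all $l$ and all $t\in[-4\eta,0]$. We claim that at least two tracks are $\eta$-open whenever all cuts accepted so far have the form $\psi_{q,j,q',\eta'}$ with $\eta'\ge2\eta$.

By (T3) and (a), such a cut equals $W_{q',\eta'}\le-4\eta$ at the points named in (T3). Thus a stored cut can obstruct only its own track.

A stored half-space contains every point of $\mathcal D_i$ that satisfies all accepted cuts. In particular, it contains $[\bar x,t]$ for each average $\bar x$ in (T3) and each $t\in[-4\eta,0]$. Its complement is convex, so it obstructs at most $N_0-1$ tracks. Altogether at most $nM(N_0-1)$ tracks are obstructed, which proves the claim.

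**Step 4: the execution.** We construct rounds $b=1,2,\dots$, with $\eta_b=2^{1-b}\bar\eta$. Round $b$ begins when the agents, with zero dual variables, have just computed a common iterate $[x,t]$ such that, for some $q$,

- (R1) $\|x-x_0^q\|\le16\bar\eta/\epsilon$ and $F(x)-t>\epsilon/2$;
- (R2) track $q$ is $\eta_b$-open, and all earlier cuts have parameter at least $2\eta_b$.

Take $y_i^0=(x_0^1,0)$. The first iterate is $[x_0^1,\underline f]$, so round 1 begins.

In round $b$, use Step 3 to select an $\eta_b$-open track $q'\ne q$. Write $W=W_{q',\eta_b}$ and $\psi_j=\psi_{q,j,q',\eta_b}$. Because a memory rule only enlarges sets, a point that is feasible now remains feasible as long as it satisfies the newly accepted cuts.

We show by induction on $j=0,\dots,T-1$ that the agents can accept $\psi_j$ and then move to $[x_{j+1}^q,W(x_{j+1}^q)]$. At the current point $x$ we have $\psi_j(x)\ge B_j^q(x)=F(x)$, so $\psi_j$ is an exact maximizer. The violation exceeds $\epsilon/2$, by (R1) if $j=0$ and by $\gamma_j\ge\epsilon/2$ and $W<0$ otherwise.

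At $x_{j+1}^q$, all of $\psi_0,\dots,\psi_j$ equal $W$, by (T1), (T2), and (a). Hence the proposed iterate is feasible. Moreover, $\psi_j\ge W+\widetilde P_j^q$ with equality at $x_{j+1}^q$. Consequently $\partial\psi_j(x_{j+1}^q)$ contains the ball of radius $\nu-\eta_b\ge\nu/2$ around $(x_j^q-x_{j+1}^q)/\lambda$. By (b), this ball contains $(x-x_{j+1}^q)/\lambda$. Step 2 completes the induction.

Now consider the segment from $x_T^q$ to $x_0^{q'}$, on which $W$ is affine. Each $\psi_j\ge W$ is convex and equals $W$ at both ends, so it equals $W$ throughout. The point $[x,W(x)]$ is feasible at both ends, and hence along the segment.

By Step 2, until another cut is accepted, each iteration is a proximal step for $W$. It advances along the segment by $\lambda\eta_b$, or by the remaining distance if that is smaller.

The violation at the end of the segment is $\epsilon/2+4\eta_b$. So there is a first iterate on the segment with violation above $\epsilon/2$, and no cut is accepted on the way to it. If a fraction $\tau$ of the segment remains there, convexity of $F$ gives

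$$\epsilon/2<(1-\tau)\epsilon/2+4\eta_b.$$

Thus $\tau<8\eta_b/\epsilon$. The segment has length at most $2$, so (R1) holds for $q'$. The cuts of this round are at most $-2\eta_b=-4\eta_{b+1}$ on track $q'$, so (R2) holds for round $b+1$.

There are infinitely many rounds and finitely many tracks. Hence some $x_{T-1}^q$, where $\Phi=\gamma_{T-1}$, is visited infinitely often. ∎

**Remark III.3** *(An active Wasserstein constraint):* The ambiguity set need not contain all distributions. Let $\Xi$ be a large ball in $\mathbb R^4$, and place the samples on the circle of radius $\theta/\sqrt2$ about the origin in the first two coordinates. Use the loss
$$f(x,\sqrt2\,\xi_3)+\min_\ell\|\xi-\widehat\xi^\ell\|-\theta.$$
The points $(0,0,u,\sqrt{\theta^2-u^2})/\sqrt2$, $u\in[0,\theta]$, are at distance $\theta$ from every sample and serve as the cuts. Again $\Phi=F$. Starting from $s^0=1+\lambda\theta$, which is admissible for large $\Xi$, the proof applies with $[x,t]=(x,1,(t-\theta)\mathbf 1)$. The Wasserstein multiplier then equals $1$ from the first iterate on. •

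## IV. Memory bounds for DRO

We first bound the memory of the unmodified method. The packing argument in [1, Lemma A.1] depends on the dimension of $\Xi$ and the Lipschitz constant of $f$ in $\xi$. The next bound uses neither.

**Proposition IV.1** *(Cost of keeping every cut):* Consider a normalized instance on any network, and let $\Lambda=2+\operatorname{diam}\Xi+(\overline f-\underline f)/\theta$. Without dropping, agent $i$ accepts at most $2L_i(1+8\Lambda/\sqrt\epsilon)^{d+1}$ cuts.

*Proof.* Fix a sample $\ell$. List the accepted cuts $\xi_j$ for which $\ell$ attained the maximum in $g_i$ at acceptance, and let $y_j$ be the corresponding iterates. Let $A_j$, with gradient $u_j$, be an affine support at $y_j$ of
$$(x,s)\mapsto f(x,\xi_j)-s\|\xi_j-\widehat\xi^\ell\|.$$
Then $\|y_j+u_j\|\le\Lambda$. For $j<k$,

$$(A_k-A_j)(y_k)>\epsilon/2\ge(A_k-A_j)(y_j).\tag{3}$$

The first inequality holds because the later iterate satisfies cut $j$ and violates cut $k$ by more than $\epsilon/2$. The second holds because $\xi_j$ was an $\epsilon/2$-maximizer.

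By (3), $(u_k-u_j)^\top(y_k-y_j)>0$. So both $\|u_k-u_j\|$ and $\|y_k-y_j\|$ are at most $\|(y_k+u_k)-(y_j+u_j)\|$. For $j<k<l$, (3) also gives

$$\begin{aligned}\epsilon/2&<(A_k-A_j)(y_k)+(A_l-A_k)(y_l)-(A_l-A_j)(y_j)\\&=(u_k-u_j)^\top(y_k-y_j)+(u_l-u_k)^\top(y_l-y_j).\end{aligned}$$

Hence no ball of radius $\sqrt\epsilon/4$ contains three of the points $y_j+u_j$. The ball of radius $\Lambda$ in $\mathbb R^{d+1}$ is covered by at most $(1+8\Lambda/\sqrt\epsilon)^{d+1}$ such balls. Summing over $\ell$ finishes the proof. ∎

The lower bounds use a standard packing fact. For $0<\delta\le1$ and $d'\ge2$, there are at least $2\delta^{-(d'-1)}$ unit vectors $\zeta_q\in\mathbb R^{d'}$ with

$$\zeta_q^\top\zeta_{q'}\le1-\delta^2/2\qquad(q\ne q').\tag{4}$$

Indeed, the caps of chordal radius $\delta$ around a maximal such set cover the sphere, and each has at most the area of a hemisphere of radius $\delta$.

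Define the *depth* $D^q(\zeta)=\frac12-\zeta_q^\top\zeta$. For $R,R'\in[0,\frac12]$,

$$D^q(\zeta)\ge\delta^2/16\tag{5}$$

whenever $\zeta=R\zeta_{q'}$ with $q'\ne q$, or $\zeta=(R\zeta_{q'}+R'\zeta_{q''})/2$ with $q'\ne q''$. The second case follows from $\|\zeta\|\le\frac12\sqrt{1-\delta^2/4}$.

**Theorem IV.2** *(Exponential memory is necessary):* Let $d\ge3$, $\gamma\le1/240$, and $\epsilon/2\le\gamma<\sqrt{\lambda\epsilon}/10$. If
$$nM\le(240\gamma)^{-(d-2)/2},$$
then some normalized instance in dimension $d$ defeats memory $M$ with error $\gamma$.

*Proof.* Put $h=5\gamma$ and $\delta^2=48h$. Take vectors as in (4) in $\mathbb R^{d-1}$. There are $N\ge2nM\ge nM+2$ of them.

Write $x=(t,\zeta)\in\mathbb R\times\mathbb R^{d-1}$ and $D=D^q(\zeta)$. Track $q$ consists of the three points with $\zeta$ parallel to $\zeta_q$ and
$$(t,D)=(0,0),\quad(h,h),\quad(h,2h).$$
Its masks and pushes are

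$$B_0=\frac{\epsilon-D}2,\quad B_1=\gamma+\frac{2t-D-h}4,\quad P_0=\frac h\lambda(2h-t-D),\quad P_1=\frac h\lambda(2h-D).$$

The slope conditions hold because $h/\lambda<1/10$. Substitution gives (T1) with $\gamma_1=\gamma$. On the track, the pushes are at most $2h^2/\lambda<\epsilon/2$, and $P_0<0$ at the last point. This gives (T2).

With $N_0=2$, the points in (T3) have $0\le t\le h$ and, by (5), $D\ge3h$. All four functions are negative there. Proposition III.2 applies. ∎

Take $\gamma=2\epsilon$ with $\epsilon<\min\{1/480,\lambda/400\}$. Then the guarantee of [1] requires $nM>(480\epsilon)^{-(d-2)/2}$. These instances allow $\overline f-\underline f\le3$, so $\Lambda$ stays bounded. For a fixed network and dimension, the best exponent of $1/\epsilon$ therefore lies between $(d-2)/2$ and $(d+1)/2$.

Theorem IV.2 produces errors only up to order $\sqrt\epsilon$. One might hope to save memory by choosing a tolerance much smaller than the desired accuracy. Excluding this is harder, since (T2) requires every push to be below $\epsilon/2$ at the start of the track. A track therefore cannot gain much speed while moving away from its start. Lemma A.1 overcomes this by letting the track accelerate while it rotates into new coordinates. We have not optimized its constants.

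**Theorem IV.3** *(Constant error at every small tolerance):* Let $\lambda_*=\min\{1,\lambda\}$, $0<\epsilon\le10^{-12}\lambda_*$, and $M\ge1$. In every dimension $d\ge7200\,nM\log_2^2(1/\epsilon)$, some normalized instance defeats memory $M$ with error $10^{-11}\lambda_*$.

*Proof.* Apply Lemma A.1 with $H=2$ and $r=10^{-7}\lambda_*$, so that $S\le\log_2(1/\epsilon)$. Set $N_0=100S$ and $N=nMN_0$. Place $N$ copies of the track, with their masks, in mutually orthogonal subspaces. This takes $7200\,nMS^2$ dimensions.

The slope conditions and (T1) follow directly from the lemma. Condition (T2) follows from (A3), (A4), and $P_j(x_l)\le3r\Delta_j/\lambda$.

A point named in (T3) projects onto the subspace of a given track as $0$ or as $x_l/N_0$. Masks and pushes are negative at $0$, and

$$B_j(x_l/N_0)\le\frac{\gamma_j}{N_0}-3\gamma_j\Big(1-\frac1{N_0}\Big)<0,\qquad
P_j(x_l/N_0)\le\frac{r\Delta_j}{S\lambda}\Big(\frac{1.01}{100}-\frac1{64}\Big)<0.$$

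Proposition III.2 gives error at least $r/10^4$. ∎

The next result combines this amplification with an exponential number of tracks.

**Theorem IV.4** *(Polynomially small tolerances):* There are an absolute constant $C$ and a number $\gamma_*>0$, depending only on $\lambda$, with the following property. Let $\kappa\ge1$, $d\ge C\kappa$, $0<\gamma\le\min\{\gamma_*,1/(C\kappa)\}$, and $\epsilon=\gamma^\kappa$. If
$$nM\le(C\kappa\gamma)^{-(d-C\kappa)/2},$$
then some normalized instance in dimension $d$ defeats memory $M$ with error $5\gamma$.

*Proof.* Set $C=2\cdot10^9$, $r=5\cdot10^4\gamma$, and $H=\max\{2,\lfloor(\gamma/\epsilon)^{1/(7\kappa)}\rfloor\}$. Then
$$H^3\le10\gamma/\epsilon,\qquad H^6\le\max\{64,\gamma^{-6/7}\}.$$
So Lemma A.1 applies if $\gamma_*$ is small enough. Since $H^2\ge(\gamma/\epsilon)^{1/(7\kappa)}$, we have $S\le16+14\kappa\le30\kappa$.

Let $\delta^2=1000Sr\le C\kappa\gamma\le1$, and take vectors as in (4) in $\mathbb R^{d-72S}$. There are $N\ge2nM\ge nM+2$ of them. Put $D_j=\sum_{l<j}\Delta_l/(20S)$, which is at most $r/4$ by (A1). Define

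$$x_j^q=\big(x_j,(\tfrac12-D_j)\zeta_q\big),\qquad B_j^q(x,\zeta)=B_j(x)+\frac{\gamma_j}r\big(D_j-D^q(\zeta)\big).$$

The pushes are

$$P_j^q(x,\zeta)=P_j(x)+\frac{\Delta_j}{20S\lambda}\big(D_{j+1}-D^q(\zeta)\big).$$

The points lie in the unit ball, and the slope conditions hold because $\gamma_j\le r/2$ and $\Delta_j\le r\le\lambda/10^5$.

On track $q$, the added term in $B_j^q$ vanishes at $x_j^q$ and is at most $\gamma_j/4$ elsewhere. So (A2) gives (T1). The added term in $P_j^q$ is nonpositive at later points and at most $r\Delta_j/(80S\lambda)$ at earlier ones. So (A3), (A4), and $P_j(x_l)\le3r\Delta_j/\lambda$ give (T2).

For (T3), take $N_0=2$. At the points concerned, the first component lies in the convex hull of the original track. There $B_j\le\gamma_j$ and $P_j\le3r\Delta_j/\lambda$. By (5), $D^q\ge62.5Sr$, so the added terms are at most $-62\gamma_j$ and $-3.1r\Delta_j/\lambda$, respectively. Both sums are negative. Proposition III.2 gives error at least $r/10^4=5\gamma$. ∎

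Thus, as $\gamma\to0$, reaching accuracy $\gamma$ with memory $o(\gamma^{-d/4})$ is impossible at any tolerance $\gamma^\kappa$ with fixed $1\le\kappa\le d/(2C)$.

**Remark IV.4** *(Late excursions with full memory):* If no cut is dropped, all unvisited tracks are open. The first rounds in Proposition III.2 then still occur, with any $\eta_1\in(0,\bar\eta]$. On a fixed instance from Theorem IV.3, the unmodified method can therefore spend arbitrarily many iterations with exact consensus, no new cuts, and error at most $\epsilon/2$, and then climb to error at least $10^{-11}\lambda_*$. In particular, the time of the last cut has no bound in terms of the problem data. •

**Remark IV.5** *(Scope of the bounds):* Like the guarantee in [1], the lower bounds concern all limit points and all admissible choices in the cut search. They say nothing about the best iterate or averaged iterates. They also do not cover methods that change the update, as [4]–[7] do, or that let the tolerance vanish during a run. Our losses are nonsmooth and not strongly convex, and their Lipschitz constant in $\xi$ grows with the number of tracks. For one-dimensional $\Xi$ and fixed $\epsilon$, such growth is forced by the packing argument of [1]. •

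## V. Conclusions

We have shown that no rule for dropping cuts or aggregating them into half-spaces, while retaining the newest one, preserves the worst-case guarantee of distributed cutting-surface ADMM with memory subexponential in the dimension. Keeping every cut is optimal up to $3/2$ in the exponent of $1/\epsilon$. In high dimension, bounded memory leaves a constant error however small the fixed tolerance is. The exact exponent remains open, as does the question of whether a tolerance $\gamma^{\Theta(d)}$ permits accuracy $\gamma$ with memory polynomial in $d$.

## Appendix

The following lemma supplies the track used in Theorems IV.3 and IV.4. Pushes $P_j$ are defined as in (2), and $\Delta_j=\|x_{j+1}-x_j\|$.

**Lemma A.1** *(Error amplification):* Let $H\ge2$ be an integer, $0<r\le\lambda/(10^5H^6)$, and $0<\epsilon\le r/(5000H^3)$. There exist an integer $1\le S\le\log_H(r/\epsilon)$, points $x_0,\dots,x_T\in\mathbb R^{72S}$, affine functions $B_j$ of slope at most $1/2$, and numbers $\gamma_j\in[\epsilon/2,r/2]$ with $\gamma_0=\epsilon/2$ and $\gamma_{T-1}\ge r/10^4$, such that for all $0\le j<T$:

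- (A1) $\|x_l\|\le1.01r$ for all $l$, $0<\Delta_j\le r$, and $\sum_l\Delta_l\le5rS$.
- (A2) $B_j(x_j)=\gamma_j$, $B_j(x_l)\le-\gamma_j$ for $l\ne j$, and $B_j(0)\le-3\gamma_j$.
- (A3) $P_j(x_l)<0$ for $l\ge j+2$, and $P_j(0)\le-r\Delta_j/(64S\lambda)$.
- (A4) For each $l\le j$, either $P_j(x_l)\le-r\Delta_j/(64S\lambda)$ or $\gamma_l>4r\Delta_j/\lambda$.

*Proof.* **The spiral.** Let $S$ be the largest integer with $\pi r/(30720H^{S+2})\ge\epsilon/2$. It lies in the stated range. Divide the indices $0,\dots,T-1$ into consecutive *stages* $a=1,\dots,S$ of sizes $T_a=32H^{S-a}$, and write $a(j)$ for the stage of $j$.

In stage $a$, put $\alpha_j=\pi/(2T_a)<1/20$, and let $\phi_j$ run through $\alpha_j/2,\,3\alpha_j/2,\dots,\pi/2-\alpha_j/2$. With $e_a$ the standard basis of $\mathbb R^{S+1}$, define

$$u_j=\cos\phi_j\,e_a+\sin\phi_j\,e_{a+1},\qquad\beta_j=\alpha_j^2+\frac{\alpha_j}{8S},$$

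$$r_0=r,\qquad r_{j+1}=(1-\beta_{j+1})\,r_j\,u_j^\top u_{j+1},\qquad z_j=r_ju_j.$$

We have $u_j^\top u_{j+1}\ge\cos\alpha_{j+1}$, also across stages. Since $\sum\alpha_j=S\pi/2$ and $\sum\alpha_j^2\le\pi^2/64$, the radii decrease and satisfy

$$r_j\ge r\Big(1-\frac{3\pi^2}{128}-\frac\pi{16}\Big)\ge\frac r2.$$

**The perturbation.** We perturb each $z_j$ so that an affine function can single it out. Call $j$ *fine* if $T_{a(j)}>32S$, and *coarse* otherwise. Fine indices come first and have $\alpha_j<1/(20S)$. There are at most $64S$ coarse indices, and they include the last stage.

Give each coarse index its own new coordinate vector $w_j$. For the fine indices, choose unit vectors $w_j$ in $S+5$ further coordinates with pairwise inner products at most $1-1/(2H^2)$. This is possible by (4), since $T\le64H^{S-1}\le2H^{S+4}$. The total dimension is at most $66S+6\le72S$. Set

$$(\tau_j,\sigma_j)=\begin{cases}\big(r\alpha_j/(20H),\ 1/(4H^2)\big),&j\text{ fine},\\ \big(r\alpha_j/20,\ 1/4\big),&j\text{ coarse},\end{cases}$$

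and define $\omega_j=\tau_jw_j$, $x_j=z_j+\omega_j$, and $x_T=x_{T-1}/2$. The numbers $\tau_j$ are nondecreasing, and $r/2\le\|x_j\|\le1.01r$ for $j<T$. Moreover,

$$\Delta_j\le r\alpha_{j+1}+r\beta_{j+1}+2\tau_{j+1}\le2r\alpha_{j+1}\quad(j\le T-2),\qquad\Delta_{T-1}\le0.51r\le11r\alpha_{T-1}.\tag{A.1}$$

This proves (A1).

**The masks.** Let $b_a=e_{a+2}+S^{-1}\sum_{a'\ge a+2}e_{a'}$ for $a<S$, and $b_S=0$. Then $\|b_a\|\le2$. With $a=a(j)$, put

$$B_j(x)=\tfrac16\big((w_j-b_a)^\top x-(1-\sigma_j)\tau_j\big),\qquad\gamma_j=\tfrac16\sigma_j\tau_j.$$

The slope is at most $1/2$, $B_j(x_j)=\gamma_j$, and $B_j(0)\le-3\gamma_j$. For $l\ne j$ with $l<T$, (A2) amounts to

$$\tau_l\,w_j^\top w_l-b_a^\top z_l\le(1-2\sigma_j)\tau_j.$$

We always have $b_a^\top z_l\ge0$, and there are three cases.

- If $a(l)\le a$, then $\tau_l\le\tau_j$ and $w_j^\top w_l\le1-2\sigma_j$.
- If $l$ is coarse, then $w_j^\top w_l=0$.
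- If $l$ is fine and $a(l)>a$, then $b_a^\top z_l\ge\min\{\frac r2\sin\frac{\alpha_l}2,\frac r{2S}\}\ge\tau_l$.

The inequality holds in each case. Finally, $B_j(x_T)\le(\gamma_j-3\gamma_j)/2=-\gamma_j$, which completes (A2).

We have $\gamma_j\ge r\alpha_j/(480H^3)$, and the choice of $S$ gives $r\alpha_0/(480H^3)\in[\epsilon/2,H\epsilon/2)$. Multiply $B_0$ and $\gamma_0$ by the factor in $(0,1]$ that makes $\gamma_0=\epsilon/2$. This preserves (A2). Now all $\gamma_l$ lie in $[\epsilon/2,r/2]$, and

$$\gamma_l\ge\frac{r\alpha_l}{480H^4},\qquad\gamma_{T-1}=\frac{\pi r}{30720}\ge\frac r{10^4}.\tag{A.2}$$

**Pushes at later points.** Fix $j\le T-2$. Abbreviate $\alpha,\beta,\tau,\phi,a$ for the values at index $j+1$. For $x=z+\omega$, split into spiral and perturbation coordinates, we have $-\lambda P_j(x)=Z+\Omega$, where

$$Z=(z_{j+1}-z_j)^\top(z-z_{j+1}),\qquad\Omega=(\omega_{j+1}-\omega_j)^\top(\omega-\omega_{j+1}).$$

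Let $z_j^\perp$ be the component of $z_j$ orthogonal to $u_{j+1}$. The definition of $r_{j+1}$ gives

$$Z=\frac{\beta\,r_{j+1}}{1-\beta}\big(r_{j+1}-u_{j+1}^\top z\big)-(z_j^\perp)^\top z.\tag{A.3}$$

Since $\|\omega_{j+1}-\omega_j\|\le2\tau$ and $2\tau^2\le r^2\alpha^2/200$,

$$\Omega\ge-\frac{r^2\alpha^2}{200}-E,\qquad E:=|(\omega_{j+1}-\omega_j)^\top\omega|\le2\tau\|\omega\|.\tag{A.4}$$

Take $x=x_l$ with $j+2\le l<T$. Put $c=u_{j+1}^\top u_l\in[0,1]$ and $t=-\sin\phi\,e_a+\cos\phi\,e_{a+1}$. The vector $z_j^\perp$ uses no coordinate above $a+1$, and $z_l$ uses none below $a$. Hence
$$(z_j^\perp)^\top z_l=r_jr_l(t^\top u_j)(t^\top u_l).$$

The factor $-t^\top u_j$ equals $\sin\alpha$ if $a(j)=a$, and $\sin(\alpha/2)\cos(\alpha_j/2)$ otherwise. In both cases it is at least $\frac12\sin\alpha$.

The factor $t^\top u_l$ is at least $c\sin(\alpha/2)$. Indeed, it equals $\sin(\phi_l-\phi)\ge\sin\alpha$ if $a(l)=a$. If $a(l)=a+1$, it equals $\cos\phi\cos\phi_l$, where $\cos\phi\ge\sin(\alpha/2)$ and $\cos\phi_l\ge c$. In later stages both it and $c$ vanish. Therefore (A.3) yields

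$$Z\ge\frac{r^2\beta}4(1-c)+\frac{r^2\alpha^2}{20}c\ge\frac{r^2\alpha^2}{20}.\tag{A.5}$$

It remains to bound $E$.

- If $l$ is coarse, then $E=0$.
- If $l$ is fine and $a(l)\le a+1$, then $j+1$ is fine too, and $E\le2H\tau^2\le r^2\alpha^2/200$.
- If $l$ is fine and $a(l)\ge a+2$, then $c=0$ and $\tau_l\le r/(800S)$, so $E\le r^2\beta/200$.

In each case (A.4) and (A.5) give $Z+\Omega>0$, that is, $P_j(x_l)<0$.

**Pushes at the origin and at earlier points.** Let $x=0$, or $x=x_l$ with $a(l)\le a(j)-2$. For $j\le T-2$, the component $z$ is orthogonal to $z_j$ and $z_{j+1}$, and $\|\omega\|\le\tau$. By (A.3), (A.4), and (A.1),

$$-\lambda P_j(x)\ge\frac{r^2\beta}4-\frac{r^2\alpha^2}{100}\ge\frac{r^2\alpha}{32S}\ge\frac{r\Delta_j}{64S}.$$

For $j=T-1$, such an $x$ is orthogonal to $x_{T-1}$, so $-\lambda P_j(x)=\Delta_j^2\ge r\Delta_j/4$.

In particular, $P_j(x_T)=\frac12\big(P_j(0)+P_j(x_{T-1})\big)<0$ for $j\le T-2$. This completes (A3), and proves (A4) when $a(l)\le a(j)-2$.

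For the remaining $l\le j$, (A.1) gives $\Delta_j\le11rH^2\alpha_l$. By the assumption on $r$ and (A.2),

$$\frac{4r\Delta_j}\lambda\le\frac{44\,r\alpha_l}{10^5H^4}<\gamma_l.$$

This completes (A4). ∎
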